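\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\p}{\mathbf{P}}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dig}{dig}

\begin{document}

\title{A Short Proof That Market Share Indicates Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ban and Linial proved that, of two products, the one with the larger market share is at least as likely to be the better one as the worse one. Their theorem assumes a symmetric prior, and customers who respond monotonically to their own experience and who herd weakly or, in a two-product market, competitively weakly. We give a short proof: fix all the randomness in advance and exchange the two qualities. The proof does not need their further assumption that customers treat the two products alike. We also show by example that under competitive weak herding the theorem fails for three or more products, which answers a question of theirs.
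\end{abstract}

\section{Introduction}

Suppose that the worse of two neighboring restaurants has served more meals. Replay its success story with the same diners, the same whims and the same luck, but with the two chefs exchanged. One expects the same restaurant to win again, and this time it is the better one. So every victory of the worse restaurant is matched by an equally likely victory of the better one. In this paper we turn that thought into a proof of the main theorem of Ban and Linial \cite[Theorem 5]{BL}.

In their model the \emph{quality} of a product is the probability that it satisfies a customer who consumes it. Customers decide what to consume from their own experience and from market shares, and need be neither identical nor optimal. The theorem gives conditions under which an observer, told only which of two products is ahead, should bet on the leader.

The simplest earlier proof known to us is the one in \cite{BL}, whose method the authors attribute to an anonymous referee. It couples two markets by tabulating a joint distribution of their histories. The table is constructed twice, once for each marginal, and the two constructions are shown to agree by pairing up rounds and computing ratios of probabilities. A further argument, through the case of equal qualities, then gives the Bayesian conclusion. Our proof needs no joint table. The two markets are one deterministic procedure run on two inputs, and a two-case induction compares them.

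\subsection{Dependence on Personal History}

Customers are assumed to be \emph{monotone}: replacing a bad experience with a product by a good one never makes them less likely to consume it. This says nothing about histories with different numbers of experiences. Two markets should therefore be aligned so that a customer's fifth meal in one corresponds to her fifth meal in the other, whatever the dates. This alignment, and the inequalities that our induction maintains, are already in \cite[Criteria 1 and 2]{BL}.

We obtain the alignment by drawing the outcomes in advance, in order of use. This is the standard reward stack of the bandit literature; see Lattimore and Szepesv\'ari \cite[Chapter 4]{LS}. Babaioff, Kleinberg and Slivkins \cite{BKS} use it to prove that allocation rules are monotone. Shin, Ramdas and Rinaldo \cite{SRR}, building on Nie et al.\ \cite{NTTZ}, use it to show that common algorithms sample an arm at least as often when its rewards are raised. Lucier et al.\ \cite{L} compare search markets in a similar way. An induction like ours, in which a count is either ahead or tied, appears in Feng, Parkes and Xu \cite[Lemma B.3]{FPX}. We claim no novelty for these devices, or for symmetry arguments by exchange. Our contribution is to show that together they give the whole theorem.

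\subsection{Dependence on Market Share}

A \emph{weakly herding} customer is never put off by a product's sales, and ignores those of its rivals. A \emph{competitively weakly herding} customer may in addition be discouraged by the rivals' sales. The theorem covers the first kind for any number of products and the second kind for two products. We treat both in one argument. Ban and Linial ask whether the second kind can be allowed with three or more products. We show that it cannot.

\subsection{Differentiation Is Allowed}

Ban and Linial also assume \emph{anonymity}, meaning that strategies are unchanged when the labels of the two products are exchanged. We exchange only the qualities and leave the labels in place, so anonymity is never used. Customers may favor one brand, and one product may have a head start, provided that the prior on the two qualities is symmetric given their initial shares.

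\subsection{Organization of this paper}

Section \ref{model} describes the model, of which markets where only history matters are a special case. Section \ref{main} contains the entire proof. Section \ref{discussion} discusses the hypotheses and gives the example.

\section{Model with History and Market Share Observations}
\label{model}

We use the model of \cite{BL}. There are $n$ customers and $m\ge2$ products. Product $i$ has quality $q_i\in[0,1]$ and initial market share $A_i$.

A customer's \emph{history} with a product after $t$ rounds is a word $H\in\{S,F,N\}^t$. Its $k$th letter $H(k)$ records whether in round $k$ she consumed the product and was satisfied ($S$), consumed it and was dissatisfied ($F$), or did not consume it ($N$). Let $S(H)$ and $F(H)$ count the letters $S$ and $F$. The \emph{digest} $\dig(H)$ is $H$ with every $N$ deleted, and the \emph{consumption} $\con(H)$ is the length of the digest. Write $H'\succeq H$ if $H'$ and $H$ have the same length and the same consumption, and $\dig(H')$ has an $S$ wherever $\dig(H)$ does.

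Let $Z_{ij}^k$ be the history of customer $j$ with product $i$ after $k$ rounds. The vector $\Omega(k)$ of \emph{market shares} is given by
\begin{equation}\label{share}
\Omega_i(k)=A_i+\sum_{j=1}^n\con(Z_{ij}^k).
\end{equation}
In round $k$, customer $j$ consumes product $i$ with probability
\[
s_{ijk}=\sigma_{ij}\bigl(Z_{ij}^{k-1},\Omega(k-1)\bigr),
\]
where $\sigma_{ij}$, her \emph{partiality strategy}, is a fixed measurable function. If she consumes it, she is satisfied with probability $q_i$. Given the past, different pairs $(i,j)$ act independently. So, given $q$ and $A$, an \emph{ensemble} $Z=(Z_{ij})$ of histories of length $t$ has probability
\begin{equation}\label{law}
\prod_{i,j}\Bigl(q_i^{S(Z_{ij})}(1-q_i)^{F(Z_{ij})}
\prod_{k:\,Z_{ij}(k)\ne N}s_{ijk}
\prod_{k:\,Z_{ij}(k)=N}(1-s_{ijk})\Bigr).
\end{equation}

A strategy is \emph{monotone} if $\sigma_{ij}(H',\omega)\ge\sigma_{ij}(H,\omega)$ for all $H'\succeq H$ and all share vectors $\omega$. Customer $j$ is \emph{competitively weakly herding} if each $\sigma_{ij}(H,\omega)$ is non-decreasing in $\omega_i$ and non-increasing in the other coordinates of $\omega$. She is \emph{weakly herding} if, moreover, it does not depend on those other coordinates.

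Finally, $(q,A)$ is drawn from a prior. The prior is \emph{symmetric in $q_1,q_2$} if $(q_1,q_2,A_1,A_2)$ and $(q_2,q_1,A_1,A_2)$ have the same distribution. This holds, in particular, when $(q_1,q_2)$ is exchangeable and $A$ is fixed or drawn independently of it.

\section{The Main Theorem}
\label{main}

Let $U_{ijk}$ and $V_{ij\ell}$, for $k,\ell\ge1$, be independent uniform variables on $[0,1)$. The \emph{run} with input $(q,A,U,V)$ is defined, round after round, by two rules:
\begin{itemize}
\item customer $j$ consumes product $i$ in \emph{round} $k$ if and only if $U_{ijk}<s_{ijk}$;
\item her $\ell$th \emph{consumption} of product $i$ satisfies her if and only if $V_{ij\ell}<q_i$.
\end{itemize}
For fixed $q$ and $A$, the run has the distribution \eqref{law}. Indeed, a given ensemble $Z$ of length $t$ determines the numbers $s_{ijk}$. The run produces $Z$ exactly when each $U_{ijk}$ with $k\le t$ falls on the side of $s_{ijk}$ that $Z$ prescribes, and each $V_{ij\ell}$ with $\ell\le\con(Z_{ij})$ falls on the side of $q_i$ that $Z$ prescribes. These are conditions on distinct independent variables, and their probabilities are the factors of \eqref{law}.

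\begin{theorem}\label{compare}
Let $m=2$, and let all customers be monotone and competitively weakly herding. Let $\Omega$ and $\Omega'$ be the market shares in the runs with inputs $(q,A,U,V)$ and $(q',A,U,V)$, where $q_1'\ge q_1$ and $q_2'\le q_2$. Then for every $k\ge0$,
\begin{equation}\label{shares}
\Omega_1'(k)\ge\Omega_1(k)\quad\text{and}\quad\Omega_2'(k)\le\Omega_2(k).
\end{equation}
\end{theorem}

\begin{proof}
Denote the histories in the two runs by $Z$ and $Z'$. We show by induction on $k$ that
\begin{equation}\label{counts}
\con(Z_{1j}'^{\,k})\ge\con(Z_{1j}^k)\quad\text{and}\quad
\con(Z_{2j}'^{\,k})\le\con(Z_{2j}^k)\qquad\text{for all }j.
\end{equation}
Summing \eqref{counts} over $j$ gives \eqref{shares}. For $k=0$ all the counts are zero. Assume \eqref{counts}, and hence \eqref{shares}, for some $k$, and consider customer $j$ and product~$1$.

If her inequality in \eqref{counts} is strict, one more round cannot reverse it, since a count grows by $0$ or $1$ in a round.

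If it is an equality, her two digests were read from the same initial segment of $V_{1j1},V_{1j2},\dots$. As $q_1'\ge q_1$, this gives $Z_{1j}'^{\,k}\succeq Z_{1j}^k$. By monotonicity, and then by herding and \eqref{shares},
\[
\sigma_{1j}\bigl(Z_{1j}'^{\,k},\Omega'(k)\bigr)
\ge\sigma_{1j}\bigl(Z_{1j}^k,\Omega'(k)\bigr)
\ge\sigma_{1j}\bigl(Z_{1j}^k,\Omega(k)\bigr).
\]
Both runs use the same $U_{1,j,k+1}$. So if she consumes the product in round $k+1$ of the unprimed run, she does so in the primed run too, and the inequality persists.

The argument for product $2$ is the same, with the two runs interchanged.
\end{proof}

The main theorem follows by exchanging the qualities.

\begin{theorem}[Ban and Linial, without anonymity]\label{mainthm}
Let the prior be symmetric in $q_1,q_2$, and let all strategies for products $1$ and $2$ be monotone. Suppose that either
\begin{enumerate}
\item all customers are weakly herding, or
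\item all customers are competitively weakly herding and $m=2$.
\end{enumerate}
Fix a time $t$, let $\omega_i=\Omega_i(t)$, and suppose that $\p[\omega_1>\omega_2]>0$. Then
\begin{equation}\label{goal}
\p[q_1\ge q_2\mid\omega_1>\omega_2]\ \ge\ \p[q_2\ge q_1\mid\omega_1>\omega_2].
\end{equation}
\end{theorem}

\begin{proof}
In case 1, products $3,\dots,m$ have no influence on products $1$ and $2$, and deleting them leaves an instance of case 2. So assume case 2.

Draw $(q,A)$ from the prior, independently of $(U,V)$, and put $q'=(q_2,q_1)$. Let $\omega$ and $\omega'$ be the shares at time $t$ in the runs with inputs $(q,A,U,V)$ and $(q',A,U,V)$. If $q_2\ge q_1$ and $\omega_1>\omega_2$, then $q_1'\ge q_2'$, and Theorem \ref{compare} gives $\omega_1'\ge\omega_1>\omega_2\ge\omega_2'$. Hence
\[
\p[q_2\ge q_1,\ \omega_1>\omega_2]
\ \le\ \p[q_1'\ge q_2',\ \omega_1'>\omega_2']
\ =\ \p[q_1\ge q_2,\ \omega_1>\omega_2],
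\]
where the equality holds because the two inputs have the same distribution. Divide by $\p[\omega_1>\omega_2]$.
\end{proof}

\section{Discussion and Conclusion}
\label{discussion}

The other theorems of \cite{BL} come with the proof. Taking $q_2'=q_2$ in Theorem \ref{compare} shows that, under either herding hypothesis of Theorem \ref{mainthm} and with monotone customers, the probabilities of $\Omega_1(t)\ge x$ and of $\Omega_1(t)>\Omega_2(t)$ are non-decreasing in $q_1$. This gives Theorems 1, 2 and 4 of \cite{BL}. Their Theorem 3 is the case of Theorem \ref{mainthm} in which customers ignore market shares.

Ban and Linial state their hypothesis as a symmetric prior on quality and initial market share, and treat the initial shares as external to the model. Our definition makes explicit that exchanging the qualities alone must preserve the prior, and it asks for no symmetry between $A_1$ and $A_2$. Their hypothesis cannot be read as invariance merely under exchanging qualities and initial shares simultaneously, for the theorem would then be false: let $(q_1,q_2,A_1,A_2)$ be $(1,0,0,1)$ or $(0,1,1,0)$ with equal probability, and let nobody consume anything.

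There remains the restriction $m=2$ under competitive weak herding. It cannot be removed, even for anonymous products with equal initial shares. The reason is that a leader can hold back one rival and thereby help another.

\begin{example}
Let $m\ge3$, $n=4$ and $A=0$. One product, chosen uniformly at random, is \emph{good} and has quality $1$. The others are \emph{bad} and have quality $0$. The following rules apply to each product, and there is no other consumption.
\begin{itemize}
\item In round 1, customer 1 consumes it with probability $1/2$.
\item In round 2, customer 1 consumes it if it satisfied her in round 1.
\item In round 3, customers 2, 3 and 4 consume it if every other product has share at most $1$.
\item In each of rounds 4 and 5, customer 1 consumes it if she has so far consumed it fewer than two times and some other product has share at most $2$.
\item In round 5, each of customers 2, 3 and 4 consumes it if she has not yet done so and some other product has share at most $2$.
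\end{itemize}
These strategies are anonymous. They are monotone, since only the second rule depends on satisfaction. They are competitively weakly herding, since they ignore a product's own share and are non-increasing in the other shares.

After round 2 the good product has share $0$ or $2$, and each bad product has share $0$ or $1$, independently and with equal probabilities.

If the good product has share $0$, round 3 adds $3$ to every share, and nothing is consumed afterwards. The good product ends at $3$, and each bad product at $3$ or $4$.

If the good product has share $2$, it alone is consumed in round 3. Its share becomes $5$ and stays there. The bad products have shares at most $1$ before round 4 and at most $2$ before round 5. Since there are at least two of them, each meets the condition on other products' shares in both rounds. Each is therefore consumed twice in all by customer 1 and once by every other customer, and all products end at $5$.

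Thus at time $t=5$ the good product is never ahead of a bad one, and
\[
\p[q_1>q_2,\ \omega_1>\omega_2]=0,\qquad
\p[q_2>q_1,\ \omega_1>\omega_2]=\frac1m\cdot\frac12\cdot\frac12>0.
\]
Adding $\p[q_1=q_2,\ \omega_1>\omega_2]$ to both probabilities shows that \eqref{goal} fails.
\end{example}

The example does not settle the further question in \cite{BL} of whether some other condition lets customers respond to sales rankings while preserving the inference for any number of products.

\end{document}
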